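# Three Halves, Not Two: The Large-Market Price of Anarchy of Top-$K$ Recommendation with Nonnegative Euclidean Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao et al. (2023a) bound the Price of Anarchy (PoA) of top-$K$ recommendation with engagement-seeking creators by a function of $K$ and the logit noise level $\beta$. Its worst value, 2, is approached by games that confine creators to a menu of isolated topics. We study how far the bound can be lowered when embeddings are nonnegative, relevance is their inner product capped at 1, and every creator may choose any embedding of Euclidean norm at most 1.

As the number $n$ of creators grows, the worst case becomes exactly $3/2$. The upper bound holds for coarse correlated equilibria in every dimension, and an explicit Nash equilibrium matches it when $K=1$ or $\beta=0$. If we next let $K\to\infty$ with $\beta\log K\to L<1$, the PoA converges to the value of a one-dimensional variational problem. Pure equilibria in dimension $O(\log n)$ approach this value, which equals the earlier bound $2-L$ if and only if $L\ge1/\sqrt2$. For fixed $\beta>0$, we show that the earlier rate $1+O(1/\log K)$ cannot be improved.

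## 1 Introduction

> *"That the Division of Labour is limited by the Extent of the Market."*
>
> — Adam Smith, *The Wealth of Nations*, 1776, title of Book I, Chapter III.

Creators who are paid for engagement may crowd onto a popular topic and leave small audiences unserved. Yao et al. (2023a) measured the resulting loss in their *competing content creation game*. For lists of length $K$ and Gumbel decision noise of scale $\beta$, they proved

$$\mathrm{PoA}<1+\frac1{c(\beta,K)},\qquad c(\beta,K)=\frac{(b+1)\log(b+K)}{(b+K)\log(1+b/K)},\qquad b=e^{1/\beta}-1.\tag{1}$$

The right side is 2 when $K=1$ or $\beta\to0$, and they gave a matching example for these cases.

That example uses inner-product relevance, but it allows creators to play only basis vectors. In an embedding space, a creator can also produce a *blend* of topics. A unit vector spread over $k$ neglected topics has relevance $1/\sqrt k$ to each, so it earns $\sqrt k$ times as much as serving one of them. The bad equilibrium does not survive this deviation. How much of the loss in (1) remains once blends are allowed?

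We answer this question for nonnegative embeddings in the Euclidean unit ball, with inner-product relevance capped at 1. The recommendation policy, user model and rewards are unchanged. In the limit of many creators, the answer has three parts.

First, the worst case falls from 2 to exactly $3/2$, so competition can destroy a third of the optimal welfare and no more. Second, for long lists and small noise the improvement is governed by $L=\beta\log K$. We find the limiting PoA for every $L<1$, and it is strictly below the limit of (1) precisely when $L<1/\sqrt2$. Third, for fixed positive noise and large $K$, the loss term in (1) can be lowered by at most a universal constant factor.

We also examine the geometric assumptions. For fixed $K$, the PoA tends to 1 in dimension $o(\log n)$, so the logarithmic dimension of our pure equilibria has the optimal order. For signed embeddings with $K=1$ or $\beta=0$, we place the large-market PoA between $1.5$ and $1.56$, without determining it exactly.

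## 2 Related Work

The closest work is Yao et al. (2023a). Besides (1), they prove a lower bound of $\frac{n-1}{n}+\frac1{1+5\beta\log K}$ for $\beta\le1$, $n>2$ and $K\le\min\{n-1,e^{1/(5\beta)}\}$. It uses finite action sets and does not cover fixed $\beta>0$ with $K\to\infty$. Yao et al. (2023b) seek better welfare by redesigning rewards, whereas we keep the rewards fixed.

Several papers let creators choose embeddings freely. Hron et al. (2022) study exposure rewards under a Euclidean norm constraint. Jagadeesan et al. (2022) study nonnegative embeddings with exposure rewards and production costs, and exhibit equilibria that randomize over blends of two topics. Acharya et al. (2024) study engagement rewards on the nonnegative $\ell_1$ ball. The theoretical results of these papers concern the existence and structure of equilibria. We know of no earlier improvement of the factor 2 for engagement rewards on the Euclidean ball.

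Our upper bounds follow the smoothness method (Roughgarden, 2015), and the factor 2 goes back to valid utility games (Vetta, 2002). Sharpening such an argument with a tuned random deviation is familiar from auctions (Syrgkanis and Tardos, 2013). Our deviation uses the classical stick-breaking partition (Pitman, 2006). The example in Theorem 2 combines the crowded topic of Yao et al. (2023a) with the Dirichlet coupling that Boix-Adserà et al. (2020) use for multiplayer Colonel Blotto games, following Myerson (1993). The constraint in our variational problem is, after a change of variables, that of a dual feasible function in bin packing (Lueker, 1983). The use of Ramsey's theorem to regularize a family of vectors follows Brunel and Sucheston (1974).

## 3 A Model of Competition in Embedding Space

An *embedding game* is a competing content creation game with the following ingredients.

1. **Users and creators.** There are users $x_1,\dots,x_m\in\mathbb R^d_{\ge0}$, with repetitions allowed, and $n>K$ creators. Each creator chooses an item from $\mathcal B=\{s\in\mathbb R^d_{\ge0}:\|s\|_2\le1\}$.

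2. **Relevance.** We set $\sigma(s,x)=\min\{1,\langle s,x\rangle\}$. The cap keeps relevance in $[0,1]$, as the original model requires. It has no effect on users of norm at most 1.

3. **Recommendation.** At a profile $\mathbf s=(s_1,\dots,s_n)$, user $j$ sees the set $\mathcal T_j$ of the $K$ most relevant creators. Ties are broken uniformly at random.

4. **Utilities.** Users choose under independent zero-mean Gumbel noise of scale $\beta$, and the chosen creator is paid the user's utility. By Lemma 1 of Yao et al. (2023a), for $\beta>0$ the expected user and creator utilities are
$$\pi_j(\mathbf s)=\beta\log\sum_{i\in\mathcal T_j}e^{\sigma(s_i,x_j)/\beta},\qquad u_i(\mathbf s)=\sum_j\Pr[i\in\mathcal T_j]\,e^{(\sigma(s_i,x_j)-\pi_j)/\beta}\,\pi_j .$$

5. **Welfare.** We set $W=\sum_j\pi_j=\sum_iu_i$, and write $W^*$ for its maximum.

We say that choice is *hard* if $K=1$ or $\beta=0$. Then $\pi_j=\max_i\sigma(s_i,x_j)$, and the maximizers share this amount equally. All hard-choice parameters define the same game, so the proofs may assume $\beta>0$ and treat hard choice as $K=1$.

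**Equilibrium concept.** A distribution over profiles is a *coarse correlated equilibrium* (CCE) if $\mathbb E\,u_i(\mathbf s)\ge\mathbb E\,u_i(s,\mathbf s_{-i})$ for every $i$ and every $s\in\mathcal B$. Pure and mixed Nash equilibria are special cases. Write $\overline W$ for the expected welfare of a CCE. Summing over creators shows that every random item $S$ independent of $\mathbf s$ satisfies

$$\overline W\ge\sum_{i=1}^n\mathbb E\,u_i(S,\mathbf s_{-i}).\tag{2}$$

## 4 The Price of Anarchy of Embedding Games

**Definition 1.** Let $P_n(\beta,K)$ be the least $\rho\geq 1$ such that $W^*\le\rho\overline W$ for every CCE of every $n$-creator embedding game, in any dimension. The *large-market PoA* is $P(\beta,K)=\limsup_{n\to\infty}P_n(\beta,K)$.

### 4.1 Matching Upper and Lower Bounds

We begin with the upper bound. For $\beta>0$, put $\Lambda=\beta\log(e^{1/\beta}+K-1)$, and note that $\Lambda\ge1$.

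**Theorem 1.** *Let $\beta>0$, and let $1\le r\le n$ be an integer for which*
$$\theta=\Big(1-\big(\tfrac23\big)^r\Big)\Big(1-\frac{(r-1)(K-1)}{n-1}\Big)>0 .$$
*Then $P_n(\beta,K)\le1+\frac1{2\Lambda\theta}$. Consequently $P(\beta,K)\le1+\frac1{2\Lambda}$, and $P(\beta,K)\le\frac32$ for all $\beta\ge0$ and $K\ge1$.*

The constant $3/2$ cannot be lowered.

**Theorem 2.** *Under hard choice, for every even $n\ge4$ there is an embedding game with unit-norm users and a mixed Nash equilibrium satisfying $W^*/\overline W\ge\frac32-\frac1n$. Hence, for such $n$,*
$$\frac32-\frac1n\;\le\;P_n(\beta,K)\;\le\;1+\frac1{2\,(1-(2/3)^n)} .$$

The proofs are in Appendices A and B. In the example, half of the creators crowd onto one topic, and the other half play random blends of the remaining topics.

With noisy choice, even an irrelevant list gives a user utility $\beta\log K$. The next definition captures how this baseline limits the value of blending.

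**Definition 2.** A nondecreasing function $F:[0,1]\to\mathbb R_{\ge0}$ is *admissible* if $\sum_k\xi_kF(\xi_k)\le1$ for every finite sequence of nonnegative numbers with $\sum_k\xi_k^2\le1$. For $L\in[0,1)$, let
$$\kappa(L)=\sup_{F\text{ admissible}}\int_L^1F(\xi)\,d\xi .$$

**Theorem 3.** *Let $L\in[0,1)$, and let $\beta_K>0$ satisfy $\beta_K\log K\to L$. Then*
$$\lim_{K\to\infty}P(\beta_K,K)=1+\kappa(L).$$
*Moreover, for every $\eta>0$ and every sufficiently large $K$, there is a constant $C$ with the following property. For all sufficiently large multiples $n$ of $K+1$, some embedding game of dimension at most $C\log n$ has a pure Nash equilibrium with $W^*/\overline W\ge1+\kappa(L)-\eta$.*

The proof is in Appendix C. Its lower bound uses users whose norm may exceed 1. The following proposition, proved in Appendix D, evaluates the limit.

**Proposition 1.** *We have $\kappa(0)=\frac12$. If $L\ge1/\sqrt2$, then $\kappa(L)=1-L$. If $L<1/\sqrt2$, then $\kappa(L)<1-L$ and*
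$$0\;\le\;\kappa(L)-\Big(\tfrac32-L^2-\sqrt{1-L^2}\Big)\;<\;0.014 .$$

### 4.2 Consequences and Limits of the Improvement

**A threshold in the noise level.** In the limit of Theorem 3, the bound (1) tends to $2-L$. Embeddings therefore improve it exactly when $L<1/\sqrt2$. At $L=1/2$, for instance, the true limit lies between $1.383$ and $1.398$, while (1) gives $1.5$.

The threshold has a geometric explanation. An item captures a user only if its relevance exceeds the baseline $L$. A unit vector can do this on two orthogonal topics only if $2L^2<1$.

**The rate $1/\log K$ is optimal.** The remaining regime keeps the noise fixed while the list grows.

**Theorem 4.** *Let $\beta>0$ and $K\ge2$, and let $n$ be a multiple of $K+\lfloor K/2\rfloor$. Some embedding game with users of norm at most 1 has a pure Nash equilibrium with*
$$\frac{W^*}{\overline W}\ge1+\frac1{16\max\{2,\beta\}\log K}.$$

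The proof is in Appendix E. When $K\ge e^{1/\beta}$, the inequality $\log(1+b/K)\le b/K$ gives
$$\frac1{c(\beta,K)}\le\frac{2(1-e^{-1/\beta})}{\log K}\le\frac4{\max\{2,\beta\}\log K}.$$
Throughout this range, the loss term in (1) is thus tight within a factor of 64, even for embedding games.

**Logarithmic dimension is necessary.** For fixed $K$, the next bound shows that the PoA tends to 1 when $d=o(\log n)$.

**Proposition 2.** *For every $\varepsilon\in(0,1)$, every CCE of an embedding game in dimension $d$ satisfies*
$$(1-\varepsilon)W^*\le\Big(1+\frac{K(3/\varepsilon)^d}{n}\Big)\overline W .$$

**Signed embeddings do not restore the factor 2.** In a *signed* game, users lie in $\mathbb R^d$, the action set is the whole unit ball, and relevance is the inner product clipped to $[0,1]$.

**Proposition 3.** *Under hard choice, the large-market PoA of signed games is at least $3/2$ and less than $1.56$.*

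Both propositions are proved in Appendix F.

### 4.3 Proof Highlights of Theorem 1

The proof of (1) lets each creator deviate to one item of an optimal profile. We let each creator deviate to a random blend of optimal items. The first lemma says that such blends are feasible, even when the items are far from orthogonal.

**Lemma 1 (Blending).** *Let $o_1,\dots,o_r\in\mathcal B$, and let $\xi_k\ge0$ satisfy $\sum_k\xi_k^2\le1$. The coordinatewise maximum $S=\bigvee_k\xi_ko_k$ lies in $\mathcal B$, and $\sigma(S,x)\ge\xi_k\sigma(o_k,x)$ for all $k$ and all $x\in\mathbb R^d_{\ge0}$.*

Fix a profile and a user $j$, and let $a_1\ge\dots\ge a_K$ be the relevances on her list. Define the nondecreasing function
$$q_j(w)=\mathbb 1[w>a_K]\,\frac{e^{w/\beta}}{e^{w/\beta}+\sum_{k<K}e^{a_k/\beta}} .$$
It controls both what a deviator earns and what the optimum gains.

**Lemma 2 (Payoff and gain).**

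1. *A creator who switches to an item of relevance $w$ earns at least $q_j(w)\max\{\Lambda w,\beta\log K\}$ from user $j$.*
2. *For all $v_1,\dots,v_K\in[0,1]$, we have $\beta\log\sum_ke^{v_k/\beta}-\pi_j\le\sum_k\int_0^{v_k}q_j$.*

We therefore need random weights that turn the payoff $w\,q_j(w)$ into the integral of $q_j$. Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. The *stick-breaking weights* are $\xi_k=\big(U_k\prod_{l<k}(1-U_l)\big)^{1/2}$, and they satisfy $\sum_k\xi_k^2\le1$.

**Lemma 3 (Stick-breaking).** *For every nondecreasing $q:[0,1]\to\mathbb R_{\ge0}$ and every $v\in[0,1]$, the stick-breaking weights satisfy*
$$\mathbb E\sum_{k\le r}\xi_kv\,q(\xi_kv)\ge2\Big(1-\big(\tfrac23\big)^r\Big)\int_0^vq .$$

The factor 2 in this lemma is what halves the loss term, from 1 to $1/2$.

## 5 Conclusion and Future Work

For nonnegative Euclidean embeddings and many creators, the freedom to blend topics lowers the worst-case PoA of top-$K$ recommendation from 2 to $3/2$. Our constructions also show where the benefit ends. It disappears in the long-list limit once $\beta\log K$ reaches $1/\sqrt2$, and it does not change the rate $1/\log K$ at fixed noise. Two questions remain.

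**Open Question 1:** Is the large-market PoA of signed games exactly $3/2$ under hard choice? Lemma 1 fails for signed vectors, and our substitute handles only blends with equal weights.

**Open Question 2:** What is $P(\beta,K)$ for fixed $\beta>0$ and $K\ge2$? Does the curve in Theorem 3 change if users must have norm at most 1?

## Appendix A. Proof of Theorem 1

Throughout the appendices, $(o_1,\dots,o_n)$ is an optimal profile and $\pi_j^*$ is the utility of user $j$ under it.

### A.1 Proofs of Lemmas 1–3

**Proof of Lemma 1.** In each coordinate, the square of the maximum is at most the sum of the squares. Hence $\|S\|^2\le\sum_k\xi_k^2\|o_k\|^2\le1$. Since $x\ge0$, we have $\langle S,x\rangle\ge\xi_k\langle o_k,x\rangle$. Finally, $\min\{1,\xi y\}\ge\xi\min\{1,y\}$ for $\xi\in[0,1]$. ∎

**Proof of Lemma 2.** If $w>a_K$, the deviator is listed. The other $K-1$ listed items have total exponential weight between $K-1$ and $\sum_{k<K}e^{a_k/\beta}$. So the deviator is chosen with probability at least $q_j(w)$, and the user's utility is at least $\beta\log(K-1+e^{w/\beta})$.

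This last quantity is at least $\beta\log K$. Its excess over $w$ is nonincreasing in $w$, so the excess is at least $\Lambda-1\ge(\Lambda-1)w$. This proves part 1.

For part 2, put $A=e^{\pi_j/\beta}$ and $\delta_k=(e^{v_k/\beta}-e^{a_K/\beta})_+/A$. Direct integration gives $\int_0^{v_k}q_j=\beta\log(1+\delta_k)$. Moreover,
$$\sum_ke^{v_k/\beta}\le Ke^{a_K/\beta}+A\sum_k\delta_k\le A\prod_k(1+\delta_k).$$
Taking logarithms completes the proof. ∎

**Proof of Lemma 3.** Let $h(w)=wq(w)$. The variable $\xi_k^2$ is a product of $k$ independent uniforms, so it has density $(\log\frac1y)^{k-1}/(k-1)!$. These densities sum to $1/y$. Therefore
$$\mathbb E\sum_{k\ge1}h(\xi_kv)=\int_0^1h(v\sqrt y)\,\frac{dy}y=2\int_0^vq .$$

To bound the tail, write $\xi_{r+k}=R\xi_k'$, where $R=\prod_{l\le r}\sqrt{1-U_l}$. The sequence $\xi'$ is distributed as $\xi$ and is independent of $R$. Since $q$ is nondecreasing, $h(Rw)\le Rh(w)$. The terms with $k>r$ thus contribute at most a fraction $\mathbb ER=(2/3)^r$ of the total. ∎

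### A.2 Completing the proof

Let $\tau$ be a uniform permutation of $[n]$, independent of the stick-breaking weights, and set $S=\bigvee_{k\le r}\xi_ko_{\tau(k)}$. Fix a profile $\mathbf s$ and a user $j$. Let $I$ index her $K$ most relevant optimal items, and write $v_i=\sigma(o_i,x_j)$.

For $k\le r$ and $i\in I$, consider the event that $\tau(k)=i$ and $\tau(l)\notin I$ for every other $l\le r$. These events are disjoint. By a union bound, each has probability at least $\frac1n\big(1-\frac{(r-1)(K-1)}{n-1}\big)$. On the event indexed by $(k,i)$, Lemma 1 gives $\sigma(S,x_j)\ge\xi_kv_i$.

By Lemmas 2 and 3, any creator who switches to $S$ earns from user $j$, in expectation, at least
$$\frac{2\Lambda\theta}n\sum_{i\in I}\int_0^{v_i}q_j\;\ge\;\frac{2\Lambda\theta}n\,(\pi_j^*-\pi_j).$$
Summing over users and creators and applying (2) gives $\overline W\ge2\Lambda\theta\,(W^*-\overline W)$, which is the stated bound. With $r=\lceil\log n\rceil$, we have $\theta\to1$ as $n\to\infty$. ∎

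## Appendix B. Proof of Theorem 2

Let $n=2k$ and $N=2k-1$, and let $e_0,\dots,e_N$ be the standard basis. Place $k$ users at $e_0$ and one *niche* user at each of $e_1,\dots,e_N$.

Let $k$ creators play $e_0$. Each of the other $k$ independently plays $\sum_{j\ge1}\sqrt{Y_j}\,e_j$, where $Y$ is Dirichlet with all $N$ parameters equal to $1/(N-1)$. This is a unit vector. Each $Y_j$ has the law $\mathrm{Beta}(\frac1{2k-2},1)$, so
$$\Pr\big[\sqrt{Y_j}\le\xi\big]=\xi^{1/(k-1)} .$$
The largest relevance among $k-1$ randomizing creators on a given niche is therefore uniform on $[0,1]$.

A randomizing creator earns $\mathbb E\sum_jY_j=1$, and a creator at $e_0$ earns $k/k=1$. Now consider a deviation to $s$. If $s=e_0$, it earns at most 1. Otherwise it earns nothing from the users at $e_0$, because at least $k-1\ge1$ rivals remain there. It faces at least $k-1$ randomizing rivals on each niche, so it earns at most $\sum_{j\ge1}\langle s,e_j\rangle^2\le1$.

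Thus we have a Nash equilibrium with $\overline W=2k$. The profile $(e_0,\dots,e_N)$ has welfare $3k-1$, which gives the ratio $\frac32-\frac1n$. The upper bound is Theorem 1 with $K=1$ and $r=n$. ∎

## Appendix C. Proof of Theorem 3

Write $\beta=\beta_K$ and $L_K=\beta\log K$. As $K\to\infty$, we have $\beta\to0$ and $L_K\to L$. Every user's utility lies in $[L_K,1+L_K]$.

### C.1 The upper bound

For $L=0$, the bound follows from Theorem 1, because $F(\xi)=\xi$ is admissible and so $\kappa(0)\ge\frac12$. Assume $L>0$ and fix $\varepsilon>0$. Take $K$ large enough that $K\ge L^{-2}$ and $L_K+\varepsilon>L$. Fix a CCE and put
$$v_j=\max_i\sigma(o_i,x_j),\qquad Q_j=\sum_iq_j(\sigma(o_i,x_j)).$$

**Reduction to each user's best optimal item.** Apply (2) to a uniformly random optimal item. Lemma 2 gives $L_K\sum_j\mathbb EQ_j\le\overline W$.

Let $A=e^{\pi_j/\beta}$. On the optimal list of user $j$, the items with relevance at most $a_K$ have total exponential weight at most $A$. Any other item, of relevance $w$, has weight at most $q_j(w)(A+e^{v_j/\beta})$. Hence
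$$e^{\pi_j^*/\beta}\le(1+2Q_j)\,e^{\max\{\pi_j,v_j\}/\beta}.$$
It follows that $\pi^*_j-\pi_j\le(v_j-\pi_j)_++2\beta Q_j$, and therefore

$$W^*-\overline W\le\sum_j\mathbb E(v_j-\pi_j)_++\frac{2\overline W}{\log K}.\tag{3}$$

**The equilibrium defines an admissible function.** Let $\lambda=1+e^{-\varepsilon/\beta}$ and
$$F(\xi)=\frac1{\lambda\overline W}\sum_jv_j\Pr[\xi v_j\ge\pi_j+\varepsilon].$$
This function is nondecreasing and vanishes on $[0,L]$. Take a sequence with $\sum_k\xi_k^2\le1$ and discard the entries that are at most $L$. At most $L^{-2}\le n$ entries remain, so we may form $S=\bigvee_k\xi_ko_{\tau(k)}$ with a uniform permutation $\tau$.

Fix an index attaining $v_j$. The events that $\tau(k)$ equals this index are disjoint over $k$, and each has probability $1/n$. Suppose the $k$th event occurs and $\xi_kv_j\ge\pi_j+\varepsilon$. Then $q_j(\xi_kv_j)\ge1/\lambda$, so a deviator to $S$ earns at least $\xi_kv_j/\lambda$ from user $j$. Now (2) gives $\sum_k\xi_kF(\xi_k)\le1$, so $F$ is admissible.

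Consequently,
$$\sum_j\mathbb E(v_j-\pi_j-\varepsilon)_+=\lambda\overline W\int_L^1F\le\lambda\,\kappa(L)\,\overline W .$$
Combining this with (3) and $\overline W\ge mL_K$ yields
$$P_n(\beta,K)\le1+\lambda\kappa(L)+\frac\varepsilon{L_K}+\frac2{\log K}$$
for all $n>K$. Let $K\to\infty$ and then $\varepsilon\to0$. ∎

### C.2 The lower bound

We use two standard facts about nearly orthogonal vectors.

**Lemma 4.** *For $\delta\in(0,1)$ and $N\ge2$, there are $N$ nonnegative unit vectors in dimension $O(\delta^{-3}\log N)$ with pairwise inner products at most $\delta$. If $\|s\|\le1$ and $\delta\le\gamma^2/2$, at most $2/\gamma^2$ of them have inner product above $\gamma>0$ with $s$. The squares of those inner products sum to at most $1+2\delta/\gamma^2$.*

**Proof.** Draw $N$ independent uniform words of length $l=\lceil4\delta^{-2}\log N\rceil$ over $\lceil2/\delta\rceil$ letters. Encode each word as the normalized indicator of its (position, letter) pairs. An inner product is then the fraction of positions where two words agree. By Hoeffding's inequality, it exceeds $\delta$ with probability at most $e^{-l\delta^2/2}\le N^{-2}$. A union bound gives the family.

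The Gram matrix of any $p$ of the vectors has norm at most $1+\delta p$. Their squared inner products with $s$ thus sum to at most $1+\delta p$. If all these inner products exceed $\gamma$, then $p\gamma^2\le1+\delta p$, so $p\le2/\gamma^2$. ∎

**Weights.** Fix an admissible $F$ and an integer $M\ge2$, and put $\varepsilon=1/M$. Admissibility gives $F\le1$. For $k\in[M]$, let $t_k=k(1-L)/M$ and $T_k=L+t_k$. Define
$$\nu_1=F(T_1),\qquad\nu_k=F(T_k)-F(T_{k-1})\quad(1<k<M),\qquad\nu_M=1-\sum_{k<M}\nu_kT_k .$$
These weights are nonnegative, and their sum is $1+t_1\sum_{k<M}F(T_k)$. Since $T_M=1$, we obtain

$$\sum_k\nu_kT_k=1,\qquad\sum_{k:\,T_k<\xi}\nu_k\le F(\xi)\ \ (\xi\le1),\qquad1+\int_L^1F-\varepsilon\le\sum_k\nu_k\le2.\tag{4}$$

Below, $K$ is large. The notation $o(1)$ refers to $K\to\infty$ with $F$ and $M$ fixed, uniformly in $n$ and in the deviation. Round each $\nu_k$ down by at most $1/K$ to a nonnegative rational. This preserves the upper bounds in (4) and changes the other relations by $o(1)$. Rational user weights can be realized by repeating users, which scales all utilities equally.

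**The game.** Put $\gamma=\beta^2$ and $\delta=\gamma^2/K^2$. Take any integer $g\ge K/\gamma^4$, and let $n=(K+1)g$. Lemma 4 provides a family of $n+g$ vectors, which we call *topics* $\phi_1,\dots,\phi_n$ and *styles* $\psi_1,\dots,\psi_g$. The dimension is $O(\delta^{-3}\log n)$. There are two kinds of users:

- For each $(i,a,k)\in[n]\times[g]\times[M]$, there is an *ordinary* user $(1-\varepsilon)\phi_i+t_k\psi_a$ of weight $\nu_k/g$.
- For each $a\in[g]$, there is a *loyal* user $\psi_a$ of weight $\varepsilon(K+1)$.

Let a group of $K+1$ creators play each style. Group $a$ has relevance in $[t_k,t_k+\delta]$ to user $(i,a,k)$, and relevance 1 to its loyal user. Every other group has relevance at most $2\delta<t_1$ to these users. Each creator therefore earns between $u$ and $u+2\delta$, where
$$u=\sum_k\nu_k(t_k+L_K)+\varepsilon(1+L_K)=1+\varepsilon(1+L)+o(1).$$

**No deviation is profitable.** After one creator leaves, every group still has at least $K$ members. So the deviator is listed for user $(i,a,k)$ only if its relevance $w$ is at least $t_k$. In that case the other listed items all come from group $a$.

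Moving to the style of another group earns at most $\frac{K+1}{K+2}(u+2\delta)\le u$. Any item $s$ that is not a style earns nothing from loyal users. It suffices to show that such an item earns at most $1+o(1)$ from ordinary users.

Write $\xi_i=\langle s,\phi_i\rangle$ and $\zeta_a=\langle s,\psi_a\rangle$. Call a topic or style *large* if its inner product with $s$ exceeds $\gamma$, and *small* otherwise. By Lemma 4, the users whose topic and style are both large have total weight at most $8/(\gamma^4g)\le8/K$. They contribute $o(1)$, and we set them aside.

*Case 1: some style $b$ has $\zeta_b\ge1-\gamma/t_1$.* Then $\|s-\psi_b\|\le\sqrt{2\gamma/t_1}$. All other inner products are at most $\delta+\sqrt{2\gamma/t_1}<t_1/2$, so only users of style $b$ can list $s$.

Style $b$ is large, so the remaining such users have small topics, and $w\le t_k+\gamma$. Each chooses $s$ with probability at most $e^{\gamma/\beta}/K=e^\beta/K$, and has utility at most $t_k+\gamma+L_K$. Together they pay at most
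$$\frac{K+1}K\,e^\beta\sum_k\nu_k(t_k+\gamma+L_K)=1+o(1).$$

*Case 2: every style has $\zeta_a<1-\gamma/t_1$.* A user with a small topic has $w\le\gamma+t_k\zeta_a<t_k$ and pays nothing. The remaining users have small styles, so $w\le(1-\varepsilon)\xi_i+\gamma$. They pay nothing unless $i$ belongs to $I=\{i:\xi_i\ge t_1/2\}$.

Lemma 4 gives $\sum_{i\in I}\xi_i^2\le1+2/K^2$, so $|I|\le8/t_1^2$. Put $\hat\xi_i=\xi_i/\sqrt{1+2/K^2}$ and $\mu=\varepsilon t_1/4$. Then $\sum_{i\in I}\hat\xi_i^2\le1$. For large $K$, the remaining users with topic $i\in I$ have $w\le\hat\xi_i-\mu$.

Let $p$ be the probability that such a user chooses $s$ when it is listed. If $T_k\ge\hat\xi_i$, then
$$p\le\frac{e^{(w-t_k)/\beta}}{K-1}\le2e^{(L-L_K-\mu)/\beta}=o(1).$$
If $T_k<\hat\xi_i$, we use the fact that her utility equals $w+\beta\log(1/p)$. Her payment is then $pw+\beta p\log(1/p)\le\hat\xi_i+\beta$.

The users with a given pair $(i,k)$ have total weight $\nu_k$, and $|I|$ is bounded independently of $K$. By (4) and admissibility, the deviation earns at most
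$$\sum_{i\in I}\hat\xi_iF(\hat\xi_i)+o(1)\le1+o(1).$$

**The welfare ratio.** For large $K$, the profile is thus a pure Nash equilibrium, with welfare at most $n(1+2\varepsilon+o(1))$. The profile $(\phi_1,\dots,\phi_n)$ gives each ordinary user at least $1-\varepsilon$, and these users have total weight $n\sum_k\nu_k$. Hence
$$\frac{W^*}{\overline W}\ge\frac{(1-\varepsilon)\big(1+\int_L^1F-\varepsilon\big)}{1+2\varepsilon}-o(1).$$
Choosing $F$ nearly optimal and $M$ large completes the proof. ∎

## Appendix D. Proof of Proposition 1

Let $F$ be admissible. Applying the constraint to $k$ equal weights and using monotonicity gives

$$F(\xi)\le1/\sqrt k\qquad\text{whenever }\xi\le1/\sqrt k.\tag{5}$$

The case $k=1$ gives $\kappa(L)\le1-L$. For $L\ge1/\sqrt2$, the indicator of $(L,1]$ is admissible and attains this bound. For $L<1/\sqrt2$, the case $k=2$ gives
$$\kappa(L)\le1-L-\big(1-\tfrac1{\sqrt2}\big)\big(\tfrac1{\sqrt2}-L\big)<1-L .$$

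Now let $L<1/\sqrt2$ and $L'=\sqrt{1-L^2}$. Define $F_0$ to be $0$ on $[0,L]$, $\xi$ on $(L,L']$, and $1$ on $(L',1]$. If one weight exceeds $L'$, all the others are below $L$. If none does, then $\sum_k\xi_kF_0(\xi_k)\le\sum_k\xi_k^2$. So $F_0$ is admissible, and
$$\kappa(L)\ge\int_L^1F_0=\tfrac32-L^2-L' .$$
In particular, $\kappa(0)\ge\frac12$. Lemma 3 with $q=F$, $v=1$ and $r\to\infty$ gives $\kappa(0)\le\frac12$.

For the remaining estimate, put $G(y)=\sqrt y\,F(\sqrt y)-y$. Admissibility for two weights gives $G(1-y)\le-G(y)$. Since $F\le F_0$ above $L'$,
$$\int_L^1(F-F_0)\le\frac12\int_{L^2}^{1-L^2}\frac{G(y)}y\,dy\le\frac12\int_{L^2}^{1/2}\frac{G(y)}y\cdot\frac{1-2y}{1-y}\,dy .$$
On $(\frac1{k+1},\frac1k]$, for $k\ge2$, the last factor lies in $[0,\frac k{k+1}]$. By (5), $G(y)/y$ is at most the nonnegative function $(ky)^{-1/2}-1$ there. The integral of this function over the interval is

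$$D_k=\Big(\frac1{\sqrt k}-\frac1{\sqrt{k+1}}\Big)^2\le\frac1{4k^2(k+1)}.\tag{6}$$

Therefore
$$\int_L^1(F-F_0)\le\frac18\sum_{k\ge2}\frac1{k(k+1)^2}=\frac18\Big(\frac74-\frac{\pi^2}6\Big)<0.014.\qquad∎$$

## Appendix E. Proof of Theorem 4

Let $h=\lfloor K/2\rfloor$, $r=K+h$, $n=gr$ and $\rho=\min\{1,\beta/2\}$. The users are $\rho e_1,\dots,\rho e_{2g}$. For each $a\in[g]$, let $r$ creators play $(e_{2a-1}+e_{2a})/\sqrt2$. Every user receives $\pi_0=\beta\log K+\rho/\sqrt2$, and every creator earns $2\pi_0/r\ge4\pi_0/(3K)$.

At every user, a deviator faces at least $r-1\ge K$ rivals of relevance $\rho/\sqrt2$. Coordinates below $1/\sqrt2$ therefore earn nothing. If no coordinate exceeds $1/\sqrt2$, at most two equal it, and each earns at most $\pi_0/r$.

If some coordinate exceeds $1/\sqrt2$, it is the only one that earns anything. We have $e^{(1-1/\sqrt2)\rho/\beta}<1.16$, so the corresponding user chooses the deviator with probability at most $1.16/K$. Her utility is at most $\pi_0+0.16\beta/K\le1.12\,\pi_0$. The payoff is below $1.3\,\pi_0/K$, so the profile is a pure Nash equilibrium.

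Now move $h$ members of each group to $e_{2a-1}$ and another $h$ to $e_{2a}$. Each list then has $h$ items of relevance $\rho$ and $K-h$ items of relevance $\rho/\sqrt2$. By Jensen's inequality and $h/K\ge1/3$, each user gains at least $\frac13(1-1/\sqrt2)\rho>0.097\rho$. Since $\pi_0\le1.52\,\beta\log K$, the relative gain is at least
$$\frac{\rho}{16\beta\log K}=\frac1{16\max\{2,\beta\}\log K}.\qquad∎$$

## Appendix F. Proofs of Propositions 2 and 3

### F.1 Low dimension

Let $\mathcal N\subset\mathcal B$ be an $\varepsilon$-net of size at most $(3/\varepsilon)^d$, and put $v_j=\max_{z\in\mathcal N}\sigma(z,x_j)$. Then $v_j\ge(1-\varepsilon)\min\{1,\|x_j\|\}$, while no item has relevance above $\min\{1,\|x_j\|\}$. Applying Lemma 2 to $K$ copies of $v_j$ gives
$$(1-\varepsilon)\pi_j^*\le v_j+\beta\log K\le\pi_j+Kv_jq_j(v_j).$$
Applying (2) to a uniform element of $\mathcal N$ gives $\sum_j\mathbb E\,v_jq_j(v_j)\le|\mathcal N|\,\overline W/n$. Summing the display over users proves Proposition 2. ∎

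### F.2 Signed embeddings

Negative coordinates do not help a deviator in Appendix B, so the lower bound of $3/2$ carries over. For the upper bound, we replace Lemma 1 by the following statement.

**Lemma 5.** *Fix an integer $k\ge1$ and $\lambda\in(0,1)$. For all sufficiently large $n$, independently of the dimension, the following holds. Given $o_1,\dots,o_n$ in the unit ball, there is a random $S$ in the unit ball such that every $x$ with $v=\max_i\langle o_i,x\rangle>0$ satisfies*
$$\Pr\big[\langle S,x\rangle\ge\lambda v/\sqrt k\big]\ge\lambda k/n .$$

**Proof.** Put $\varepsilon=(1-\lambda)/3$, $l=\lceil k^2/\varepsilon^2\rceil$ and $\eta=\varepsilon/(4l)$. Let $M$ be large in terms of these constants. Partition $[-1,1]$ into intervals of length at most $\eta/2$, and color each pair of indices by the interval containing its inner product. Repeated use of Ramsey's theorem splits all but at most $R$ indices into monochromatic blocks of size $M$, where $R$ depends only on $M$ and $\eta$.

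Consider one block. Since $\|\sum_io_i\|^2\ge0$, its largest pairwise inner product is at least $-1/(M-1)\ge-\eta/2$. So all its pairwise inner products lie within $\eta$ of some $c\in[0,1]$. For any coefficients $z_i$ on the block,
$$\Big\|\sum_iz_io_i\Big\|^2\le(1-c)\sum_iz_i^2+c\Big(\sum_iz_i\Big)^2+\eta\Big(\sum_i|z_i|\Big)^2 .$$

Let $\bar o$ be the block mean and $w_i=o_i-\bar o$. For subsets $I$ and $J$ of the block, of sizes $k$ and $l$, define
$$A_I=\frac1{\sqrt k}\Big(\bar o+\sum_{i\in I}w_i\Big),\qquad B_J=-\frac1{\sqrt l}\sum_{i\in J}w_i .$$
Their coefficient vectors are $(\mathbb 1_I-\frac{k-1}M)/\sqrt k$ and $(\frac lM-\mathbb 1_J)/\sqrt l$. Both satisfy $\sum z_i^2\le1$, $|\sum z_i|\le1$ and $\sum|z_i|\le2\sqrt l$. Hence $A_I$ and $B_J$ have squared norm at most $1+\varepsilon$.

We now define the law of $S$:

- For each block, with probability $(1-2\varepsilon)M/n$, take $(1-\varepsilon)A_I$ for a uniform $I$.
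- For each block, with probability $\varepsilon M/n$, take $(1-\varepsilon)B_J$ for a uniform $J$.
- Take each item outside the blocks with probability $k/n$.

These probabilities sum to at most $1-\varepsilon+Rk/n\le1$ for large $n$. With the remaining probability, take $S=0$.

Let $i^*$ attain $v$. If it lies outside the blocks, the claim is immediate. Otherwise, call an index $i$ in its block *bad* if $\langle w_i,x\rangle<-\varepsilon v/k$.

Suppose at most $\varepsilon(M-1)/k$ indices are bad. With probability at least $(1-\varepsilon)k/M$, the set $I$ contains $i^*$ and none of its other elements is bad. On that event, $\langle A_I,x\rangle\ge(1-\varepsilon)v/\sqrt k$. The claim follows because $(1-\varepsilon)^2\ge(1-\varepsilon)(1-2\varepsilon)\ge\lambda$.

Suppose instead that more indices are bad. For large $M$, the set $J$ consists entirely of bad indices with probability at least $(\varepsilon/2k)^l$. On that event, $\langle B_J,x\rangle\ge\sqrt l\,\varepsilon v/k\ge v$. The claim follows once $\varepsilon M(\varepsilon/2k)^l\ge k$. ∎

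**Proof of Proposition 3.** Fix $\lambda\in(0,1)$ and an integer $N$. Let $n$ be large enough for Lemma 5 to hold for every $k\le N$. Given a CCE, put $v_j=\pi_j^*$ and
$$H(\xi)=\sum_jv_j\Pr[\pi_j<\xi v_j].$$
This function is nondecreasing and at most $W^*$, and $W^*-\overline W\le\int_0^1H$.

Under hard choice, a deviator whose relevance exceeds $\pi_j$ wins user $j$ outright. Applying (2) to the item from Lemma 5 therefore gives $\overline W\ge\lambda^2\sqrt k\,H(\lambda/\sqrt k)$ for every $k\le N$. Splitting the integral at the points $\lambda/\sqrt k$, we obtain
$$W^*-\overline W\le(1-\lambda)W^*+\frac{\overline W}\lambda\bigg[\frac1N+\sum_{k\ge1}\frac1{\sqrt k}\Big(\frac1{\sqrt k}-\frac1{\sqrt{k+1}}\Big)\bigg].$$

The series equals $\frac12+\frac12\sum_{k\ge1}D_k$. We have $D_1+D_2+D_3<0.109$, and (6) gives $\sum_{k\ge4}D_k<0.009$. Letting $N\to\infty$ and $\lambda\to1$ bounds the large-market PoA by $\frac32+0.059<1.56$. ∎
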